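# Clearance without the Curse of Dimensionality: Polynomial Sample Complexity of Learned Collision Detection for Articulated Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned collision detectors replace geometric collision tests by a classifier trained on labeled configurations. Tubul, Tamar, Solovey and Salzman showed that clearance $\delta$ in a $d$-dimensional configuration space yields a feature-space margin, and hence a sample-complexity bound for Support Vector Machines (SVMs). Their bound grows like $(\sqrt d/\delta)^{9d/4}$, and they asked whether this exponential growth can be reduced. We remove it for every robot whose revolute and prismatic joints form a tree. A kernel determined by the kinematics and by $\delta$ has margin $(\delta/2d)^{C}$, where $C$ is an absolute constant. Link lengths, joint axes and the shapes of links and obstacles are arbitrary, and self-collisions and singularities are allowed. The same analysis gives a polynomial-time detector that never accepts a colliding configuration and needs only $\mathrm{poly}(d,1/\varepsilon)\,\delta^{-6}$ uniform samples. We also show that exponential growth returns if the feature map ignores the kinematics, or if one coordinate may drive many joints.

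## I. Introduction

A motion planner spends much of its time on *collision detection* (CD), that is, on deciding whether a configuration brings the robot into contact with an obstacle or with itself. A *learned* collision detector (LCD) answers such queries using a model trained on earlier ones. Its usefulness depends on how the required number of training samples scales with the number $d$ of joints.

Tubul et al. [1] bounded this number in terms of *clearance*, the distance in configuration space (C-space) to the nearest configuration of the opposite label. They showed that, for fixed confidence, an SVM learns the configurations of clearance at least $\delta$ to error $\varepsilon$ from $O((\sqrt d/\delta)^{9d/4}/\varepsilon^2)$ samples. They identified the exponential growth as the main limitation of their theory, and asked whether other feature maps or algorithms reduce it. They also left open how to extend guarantees on single configurations to the paths returned by a planner.

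If the forbidden region may be any subset of the cube, then exponential growth is unavoidable, since the $2^d$ vertices can be labeled independently. The question is therefore whether the C-spaces of actual robots are this hard. The contact between two links depends only on their relative pose, which has six dimensions, but this alone does not decide the matter. The pose is a trigonometric polynomial of degree up to $d$ in the joint values, and it can squeeze a $\delta$-ball into an arbitrarily thin set. We will see a planar mechanism for which exponentially many such balls have disjoint images.

In this work we show that this never happens for a tree of independently driven revolute and prismatic joints. This class includes serial arms, hands, legged robots, mobile manipulators and teams of such robots. Following related work (Sec. II) and background (Sec. III), we prove our main result: *for every such robot in every environment, clearance $\delta$ yields a margin polynomial in $\delta/d$* (Sec. IV). In Sec. V we give a polynomial-time LCD that never accepts a colliding configuration, and we analyze it under the adaptive queries of a planner. Sec. VI contains two lower bounds that delimit the result, and Sec. VII discusses what remains open.

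## II. Related Work

### A. Learning-Based Collision Detection in Motion Planning

Fastron [2] trains a kernel classifier on joint values. Das and Yip [3] found experimentally that a kernel comparing points on the links is much more accurate. Pan and Manocha [4] learn a model for a pair of rigid bodies, and Cai and Liu [5] learn distances from the relative poses of link pairs. We use the same decomposition into pairs. These works do not bound the sample complexity in terms of clearance.

Bialkowski et al. [6] store, for each checked configuration, a collision-free ball called a *safety certificate*, and skip queries that fall in a stored ball. Exponentially many balls may be needed. For teams of robots, certificates can be kept in the C-spaces of the individual robots [7]. Our algorithm in Sec. V follows this approach, with certificates kept in the space of relative poses.

### B. Sample Complexity

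The sample complexity of SVMs is controlled by the margin, regardless of the dimension of the feature space [8]. The link between C-space clearance and margin is due to Tubul et al. [1], whose definitions we adopt. We know of no earlier bound under this assumption that is polynomial in $d$ for arbitrary link and obstacle shapes.

Our kernel is an instance of the Bhattacharyya kernel [9]. Its analysis requires a new estimate on the small values of long matrix products. General estimates for polynomials [10] lose a factor exponential in the degree, which here grows with $d$. An exact algebraic relative of our estimate is low-support concentration for products of invertible matrices [11]. To make the estimate quantitative and uniform over all robots, we use a Ramsey-type lemma in the spirit of Rosenthal's lemma and its extension by Pór [12].

## III. Algorithmic Background

### A. Classification and Support Vector Machines

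The *error* of a classifier under a distribution $\mathcal D$ is the probability that it mislabels a point drawn from $\mathcal D$. Let $\phi$ map points into the unit ball of a Hilbert space. A set with labels $y(x)=\pm1$ has *margin* $\gamma$ if some unit vector $\alpha$ satisfies $y(x)\langle\alpha,\phi(x)\rangle\ge\gamma$ on the whole set. Hard-SVM returns the homogeneous halfspace of largest margin on the training data.

If $\mathcal D$ is supported on a set of margin $\gamma$, then with probability at least $1-\xi$ over $m$ samples, the error of Hard-SVM is at most
$$\sqrt{4/(\gamma^2m)}+\sqrt{2\ln(2/\xi)/m}\tag{1}$$
[8, Thm. 15.4]. The Perceptron makes at most $1/\gamma^2$ mistakes on any sequence of points from such a set [13].

### B. Articulated Robots

A *robot* is a rooted tree with links $0,\dots,d$ as its nodes and $d$ joints as its edges. Link $0$ is the static environment. Link $a$ is a compact, possibly empty set $\mathcal L_a\subset\mathbb R^3$. The C-space is $\mathcal X=[0,1]^d$.

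We write rigid motions as $4\times4$ homogeneous matrices. Joint $i$ has a *twist* $A_i$ such that $\exp(tA_i)$ is one of the following:

- a rotation by the angle $\theta_it$ about a fixed line, where $0<\theta_i\le2\pi$;
- a translation by $tv_i$, where $v_i\in\mathbb R^3$ is arbitrary. In this case we set $\theta_i=0$.

The tree and the twists are the *kinematics* of the robot. The pose $G_a(x)\in SE(3)$ of link $a$ is the product of the matrices $\exp(x_iA_i)$ along the path from the root [14]. An arbitrary set of pairs of links is checked for contact. The forbidden space $\mathcal X_{\rm forb}$ consists of the configurations in which some checked pair intersects, and $\mathcal X_{\rm free}$ is its complement.

## IV. Theoretical Framework

Throughout, $\delta\in(0,1]$ and $\varepsilon,\xi\in(0,1)$. The letter $C$ denotes an absolute constant, whose value may change between occurrences. In particular, it does not depend on the robot or the environment.

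### A. Definitions

**Definition 1 (Clearance and $\delta$-interior [1]).** The clearance $\mathrm{cl}(x)$ is the Euclidean distance from $x$ to whichever of $\mathcal X_{\rm free}$ and $\mathcal X_{\rm forb}$ does not contain it. We set $\mathcal X^\delta=\{x:\mathrm{cl}(x)\ge\delta\}$ and $\mathcal X^\delta_{\rm free}=\mathcal X^\delta\cap\mathcal X_{\rm free}$. Forbidden configurations have label $+1$, and free ones have label $-1$.

**Definition 2 (Chain).** A *chain* is a map $f:\mathcal X\to SE(3)$ which, after renumbering the coordinates, has the form
$$f(x)=\exp(x_1A_1)\cdots\exp(x_dA_d).$$
The twists are as in Sec. III-B and may be zero. The *rank* of $f$ is the maximal rank of its differential. It is at most $6$, and at most $3$ for planar motions.

For each of the $M=d(d+1)/2$ pairs $e=(a,b)$ with $a<b$, the relative pose $f_e=G_a^{-1}G_b$ is a chain, because the joints common to the two paths cancel. Let $F_e=\{g\in SE(3):\mathcal L_a\cap g\mathcal L_b\ne\emptyset\}$ if $e$ is checked, and $F_e=\emptyset$ otherwise. These sets are closed, and
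$$\mathcal X_{\rm forb}=\bigcup_e f_e^{-1}(F_e).\tag{2}$$

**Definition 3 (Cells and slices).** Set $n=\lceil6\sqrt d/\delta\rceil$ and partition $\mathcal X$ into $n^d$ grid cubes of side $1/n$, called *cells*. For an axis-aligned cube $Q$ and $S\subseteq[d]$, an *$S$-slice* of $Q$ is obtained by fixing all coordinates outside $S$. It carries the $|S|$-dimensional Lebesgue measure, which is a unit mass when $S=\emptyset$.

A cell has diameter at most $\delta/6$. Hence, if it meets $\mathcal X^\delta$, then all its points have the same label and have clearance greater than $\delta/2$.

**Definition 4 (Pose kernel).** Let $\nu_{e,x}$ be the distribution of $f_e(y)$ for $y$ uniform in the cell of $x$. The *pose kernel* is
$$k(x,x')=\frac12+\frac1{2M}\sum_e\int\sqrt{d\nu_{e,x}\,d\nu_{e,x'}}.$$
Its feature map is the unit vector
$$\phi(x)=\frac1{\sqrt2}\Big(1,\ \Big(M^{-1/2}\sqrt{d\nu_{e,x}/d\lambda_e}\Big)_e\Big)\in\mathbb R\oplus\bigoplus_eL^2(\lambda_e),$$
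where $\lambda_e$ is any finite measure with respect to which the finitely many measures $\nu_{e,x}$ have densities.

Thus two configurations are similar when small perturbations of them place a pair of links in the same relative poses. The kernel depends only on the kinematics and on $\delta$. Neither the kernel nor the margin depends on the choice of $\lambda_e$.

### B. Theorems

Our first theorem concerns kinematics alone. It provides a single measure on poses which, up to a polynomial factor and a small exceptional mass, dominates the images of all the exponentially many cells. We sketch the first two proofs here and give them in full in the appendix.

**Theorem 1 (Pose Domination).** For every chain $f$ of rank $r$ there are a set $S$ of $r$ coordinates, a Borel measure $\mu$ on $SE(3)$ of total mass at most $1$, and a continuous function $w:\mathcal X\to[0,\infty)$ with the following properties.

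(a) For every $S$-slice $\sigma$ of $\mathcal X$ and every Borel set $Y\subseteq SE(3)$,
$$\int_{\sigma\cap f^{-1}(Y)}w\le\mu(Y).$$

(b) For every axis-aligned cube $Q\subseteq\mathcal X$ of side $s$, every $\eta\in(0,1]$, and $x$ uniform in $Q$,
$$\Pr\big[w(x)<(s\eta/2d)^C\big]\le\eta.$$

*Proof (sketch).* We first show that a bounded-degree polynomial in the pose can be brought within a factor $(2d)^C$ of its maximum, from any configuration, by moving a bounded number of joints. Consequently, it is rarely small in any cube. Next, a dimension count gives $r$ polynomial coordinates on poses that are bounded by $1$ on $f(\mathcal X)$ and whose Jacobian with respect to $r$ of the joints reaches $(2d)^{-C}$. These coordinates stretch the thin directions of $f(\mathcal X)$. Up to constants, $\mu$ is the volume in these coordinates and $w$ is the absolute value of the Jacobian. ∎

**Theorem 2 (Polynomial Feature-Space Margin).** For every robot with $d$ joints, every choice of link and obstacle shapes, and every $\delta\in(0,1]$, the set $\mathcal X^\delta$ has margin at least $(\delta/2d)^C$ under the pose kernel.

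*Proof (sketch).* The $e$-th component of the separating vector is the square root of the measure of Thm. 1, restricted to $F_e$. It is orthogonal to the features of a free cell. In a forbidden cell, some pair collides on at least a $1/M$ fraction of the cell, and Thm. 1 makes the corresponding inner product polynomially large. ∎

**Theorem 3 (Polynomial Sample Complexity).** Let $\mathcal D$ be any distribution on $\mathcal X^\delta$. Hard-SVM with the pose kernel has error at most $\varepsilon$, with confidence at least $1-\xi$, whenever
$$m\ge\frac1{\varepsilon^2}\left[\Big(\frac{2d}{\delta}\Big)^{C}+8\ln\frac2\xi\right].$$
Moreover, the Perceptron with this kernel makes at most $(2d/\delta)^C$ mistakes on any sequence of configurations from $\mathcal X^\delta$.

*Proof.* Both terms of (1) are at most $\varepsilon/2$ once $m\ge(16/\gamma^2+8\ln(2/\xi))/\varepsilon^2$. Substitute the margin of Thm. 2 here and in the Perceptron bound. ∎

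### C. Discussion

Thm. 3 has the form of the bound in [1], with the exponent $9d/4$ replaced by a constant. It also has a structural consequence. If the Perceptron is fed misclassified configurations until none remain, it produces a classifier with polynomially many support configurations that is correct on *all* of $\mathcal X^\delta$, however complicated the obstacles are.

It is important that clearance is measured in C-space. If free configurations kept a fixed *workspace* distance from the obstacles, one could learn which voxels of the workspace are empty. C-space clearance gives no such distance. For example, a nearly planar arm can hover arbitrarily close to a table, and touch it or not according to the small tilts of its axes. Thm. 2 is uniform over such degenerations and includes singular configurations.

Two issues remain. An SVM may declare a colliding configuration free, and we have not addressed the cost of evaluating the kernel. The algorithm of the next section makes no such errors and uses no kernel.

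## V. LCD with One-Sided Guarantees

We first describe the algorithm and bound how often it calls the exact detector (Sec. V-A). We then derive its guarantees (Sec. V-B). As in [1], the exact detector `CD` reports both the label and the clearance of a configuration.

### A. LCD with Guarantees: Foundation

For a free configuration $z$ and a radius $0<c\le\mathrm{cl}(z)$, define
$$\mathrm{Cert}_e(z,c)=\{f_e(y):\ y\in\mathcal X\text{ differs from }z\text{ in at most six coordinates, each by at most }c/3\}.$$
The algorithm keeps a cache of pairs $(z,c)$. It *accepts* $x$ if, for every $e$, the pose $f_e(x)$ lies in $\mathrm{Cert}_e(z,c)$ for some cached $(z,c)$. Different pairs of links may use different cache entries, so an accepted configuration can be far from every cached one.

> **Algorithm 1** Query$(x)$
> 1. **if** the cache accepts $x$ **then return** "free"
> 2. **if** `CD` reports that $x$ is forbidden **then return** "forbidden"
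> 3. add $(x,\min\{1,\mathrm{cl}(x)\})$ to the cache
> 4. **return** "free"

**Lemma 1 (Soundness and running time).** Every accepted configuration is free. Acceptance can be decided in time polynomial in $d$ and in the size of the cache, in the real-RAM model with sine and cosine.

*Proof.* Each $y$ in the definition satisfies $\|y-z\|_2\le\sqrt6\,c/3<\mathrm{cl}(z)$, so it is free. Hence $\mathrm{Cert}_e(z,c)$ is disjoint from $F_e$, and (2) gives the first claim.

For the second claim, enumerate $e$, the cache entry and the six coordinates. After the fixed factors are multiplied out, we must solve an inverse-kinematics problem with at most six joints and with joint limits. Represent each angle by its sine and cosine. The problem becomes an existential sentence over the reals with a bounded number of variables and polynomials, all of bounded degree. It is decided with a bounded number of arithmetic operations [15]. ∎

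Let $\mathcal C$ be the union of the cells that meet $\mathcal X^\delta_{\rm free}$. A *miss* is a query that lies in $\mathcal C$ and is not accepted. Let $S_e,\mu_e,w_e$ be given by Thm. 1 for the chain $f_e$, and let $r\le6$ be the largest rank of these chains.

**Lemma 2 (Number of misses).** Let $\kappa,\eta>0$. Suppose that, conditioned on the past, each of the queries $x_1,\dots,x_T$ has a distribution that is uniform within each cell and satisfies $\Pr[w_e(x_t)<\kappa]\le\eta$ for every $e$. Then, from any initial cache, the expected number of misses is at most
$$M\Big(2\eta T+\frac{n^r}{4\kappa\eta}\Big).$$

*Proof.* Fix $e$, and let $U_t$ be the union of the sets $\mathrm{Cert}_e(z,c)$ over the cache just before query $t$. Let $\sigma$ be the $S_e$-slice, through $x_t$, of the cell of $x_t$. Given the past and $\sigma$, the query is uniform in $\sigma$. Let $u_t$ be the fraction of $\sigma$ occupied by
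$$\sigma'=\{x\in\sigma\cap\mathcal C:\ w_e(x)\ge\kappa,\ f_e(x)\notin U_t\}.$$

With conditional probability $u_t$, the query lies in $\sigma'$. It is then cached with a radius $c\ge\delta/2$. Since $1/n\le c/3$, we get $U_{t+1}\supseteq f_e(\sigma)$. Applying Thm. 1(a) to $Y=f_e(\sigma)\setminus U_t$ shows that, in this event,
$$\mu_e(U_{t+1})-\mu_e(U_t)\ge\int_{\sigma'}w_e\ge\kappa\,n^{-r}u_t.$$
The sets $U_t$ increase, and $\mu_e$ has mass at most $1$. Taking expectations and summing over $t$ gives $\sum_t\mathbb E[u_t^2]\le n^r/\kappa$. Since $u\le\eta+u^2/(4\eta)$,
$$\sum_t\mathbb E[u_t]\le\eta T+\frac{n^r}{4\kappa\eta}.$$
Queries with $w_e(x_t)<\kappa$ add at most $\eta T$ in expectation. Every miss has $f_e(x_t)\notin U_t$ for some pair $e$, so summing over the $M$ pairs completes the proof. ∎

### B. LCD with Guarantees

Alg. 1 can run inside a planner, in which case all its answers are correct and the cache saves calls to `CD`. Alternatively, it can be run on training samples, after which the cache is frozen. The resulting *trained LCD* answers "free" exactly on the accepted configurations.

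**Theorem 4 (LCD with One-Sided Error).** For every robot and environment, the trained LCD never declares a forbidden configuration free. In addition:

(i) *Uniform samples.* Train on
$$m\ge(2d/\varepsilon)^C\,\delta^{-r}\,\lceil\log_2(1/\xi)\rceil$$
independent uniform samples from $\mathcal X$. With confidence at least $1-\xi$, the rejected part of $\mathcal X^\delta_{\rm free}$ has volume at most $\varepsilon$. Here $r\le6$, and $r\le3$ for planar robots.

(ii) *Any distribution, labels only.* Let $\mathcal D$ be any distribution on $\mathcal X^\delta$. Replace each training and test point by a uniform point of its cell, and cache the radius $\delta/2$ in Line 3. After $(2d/(\delta\varepsilon))^C\lceil\log_2(1/\xi)\rceil$ labeled samples, the error of this randomized classifier is at most $\varepsilon$ with confidence at least $1-\xi$.

(iii) *Adaptive planners.* Suppose that each query is drawn uniformly from a cell, which is chosen arbitrarily on the basis of the past. Among the first $T$ queries, the expected number that lie in $\mathcal X^\delta_{\rm free}$ and cause a call to `CD` is at most $\varepsilon T+(2d/(\delta\varepsilon))^C$.

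*Proof.* Soundness is Lemma 1. Set $\eta=\varepsilon/(8M)$. In case (i), apply Thm. 1(b) with $Q=\mathcal X$ and set $\kappa=(\eta/2d)^C$. In the other cases, apply it to each cell and set $\kappa=(\eta/(2dn))^C$. In case (ii), the replacement point has the label of the original point and has clearance greater than $\delta/2$. Thus the cached radius is valid, and it is large enough for the proof of Lemma 2.

In every case, Lemma 2 bounds the expected number of misses by
$$\frac{\varepsilon T}4+\frac{Mn^r}{4\kappa\eta}.$$
Since $M\le d^2$ and $n\le7d/\delta$, this proves (iii).

In cases (i) and (ii), the queries are independent and identically distributed. Take $T=\lceil Mn^r/(\kappa\eta\varepsilon)\rceil$, so that the expected number of misses is at most $\varepsilon T/2$. The probability that a fresh query is a miss can only decrease as the cache grows. After $T$ queries its expectation is therefore at most $\varepsilon/2$. By Markov's inequality, it is at most $\varepsilon$ with probability at least $1/2$. This holds from any initial cache, so $\lceil\log_2(1/\xi)\rceil$ consecutive batches give confidence $1-\xi$. Substituting the two values of $\kappa$ gives the stated sample sizes. In case (ii), every error is a miss. ∎

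By (ii) and Lemma 1, the learning problem of [1] is solvable in polynomial *time*. In (i), the algorithm does not need to know $\delta$. Its error on all of $\mathcal X$ is at most $\varepsilon+\mathrm{vol}(\mathcal X_{\rm free}\setminus\mathcal X^\delta)$, and the second term tends to zero with $\delta$ because $\mathcal X_{\rm free}$ is open in $\mathcal X$. Finally, no failure probability accumulates along a path, since every accepted configuration is free regardless of how it was chosen.

**Note.** Our proofs use the sets $F_e$ only as closed subsets of $SE(3)$. In that generality, the exponent $6$ in (i) is optimal. Take an injective chain with six joints and $\delta=1/(100j)$ for an integer $j$. Forbid only the walls of a grid of $j^6$ cubes, so that $\mathcal X^\delta_{\rm free}$ fills a constant fraction of each cube. A cube containing no sample could be forbidden without changing any answer of `CD`. A sound detector must reject it, and so $\Omega(\delta^{-6})$ samples are needed.

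## VI. Lower Bounds

We first show that the feature map must depend on the kinematics. This rules out any choice of kernel on joint values made without knowing the robot, including the normalized features of [1]. The proof is the standard orthogonality argument for parities (see, e.g., [16]).

**Theorem 5 (Feature Maps that Ignore the Kinematics).** Let $\delta=1/(2\sqrt d)$. For every map $\phi$ from $\mathcal X$ into the unit ball of a Hilbert space, there is a robot for which $\mathcal X^\delta$ has no margin larger than $2^{-d/2}$.

*Proof.* For $I\subseteq[d]$, stack the joints of $I$ on the vertical axis, each with range $\pi$, and let them carry the point $(1,0,0)$. All other moving links are empty. The obstacle is the closed half of the horizontal unit circle centered at $(-1,0,0)$. For $I=\emptyset$, all links are empty.

The point is at angle $\pi\sum_{i\in I}x_i$, and a displacement shorter than $\delta$ changes this angle by less than $\pi/2$. Hence every vertex $v\in\{0,1\}^d$ lies in $\mathcal X^\delta$ and has label $-\chi_I(v)$, where $\chi_I(v)=(-1)^{\sum_{i\in I}v_i}$. Margin $\gamma$ implies $\|\mathbb E_v[\chi_I(v)\phi(v)]\|\ge\gamma$. By Parseval's identity, the squares of these $2^d$ norms sum to at most $1$. ∎

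Next we show that the low dimension of the space of poses does not by itself explain Thm. 2. We allow one coordinate to drive several joints, as gears or tendons do. The construction uses Kempe's idea of producing trigonometric polynomials by coupled rotations [17].

**Theorem 6 (Coupled Joints).** There is a planar arm with $O(d^2)$ revolute joints, each turning by $\pm\pi x_i$ for some $i\in[d]$, with the following property. Every labeling of $\{0,1\}^d$ is realized, with clearance at least $1/26$, by some set of disc obstacles. Consequently, for the uniform distribution on $\{0,1\}^d$, every learner using at most $2^{d-1}$ labeled samples has expected error at least $1/4$ in some environment.

*Proof.* Identify the plane with $\mathbb C$, and set $N=2d+1$ and $z=e^{\mathrm i\pi t}$. The rotation by $\pi t$ about $c$ is $R_c(\zeta)=z\zeta+(1-z)c$. Therefore $R_{c_0}\cdots R_{c_{N-1}}R_0^{-N}$ is the translation by $(1-z)\sum_jc_jz^j$. Thus $2N$ joints produce the translation by any polynomial $q(z)$ of degree at most $N$ with $q(1)=0$. Take
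$$q=\sum_{j>N/2}\binom Nj u^j(1-u)^{N-j},\qquad u=\frac{1-z}2.$$
Here $|u|=\sin(\pi t/2)$ and $|1-u|=\cos(\pi t/2)$. For $t\le1/26$ we have $|u|\le1/16$, and so $|q|\le2^N16^{-N/2}=2^{-N}$. Symmetrically, $|1-q|\le2^{-N}$ for $t\ge25/26$.

Let coordinate $i$ produce the translation by $2^{i-1}q(e^{\mathrm i\pi x_i})$. Let the last link be the point $0$, and let the other moving links be empty. If $x$ is within $1/26$ of a vertex $v$, then this point is at distance less than $2^{d-N}\le1/4$ from the integer $\sum_i2^{i-1}v_i$. Discs of radius $1/4$ around a chosen set of integers therefore realize any labeling. Under a uniformly random labeling, the learner errs with probability $1/2$ on each unseen vertex, and at least half of the vertices are unseen. ∎

## VII. Conclusion and Future Work

For every tree of independently driven revolute and prismatic joints, C-space clearance yields a polynomial margin, and collision detection can be learned in polynomial time without ever accepting a collision. The exponential bound of [1] is thus not inherent to these robots.

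The main limitation is the size of $C$. Our proof uses a Ramsey-type argument and gives an enormous value, so the results settle the order of growth but do not supply practical sample sizes. Finding the best exponents is the natural next problem. We also do not know whether the exponent $6$ in Thm. 4(i) is optimal when the sets $F_e$ arise from actual shapes. Finally, it is open whether polynomially many certificates always cover all of $\mathcal X^\delta_{\rm free}$. If so, every free path of clearance $\delta$ could be certified in its entirety.

## References

[1] S. Tubul, A. Tamar, K. Solovey, and O. Salzman, "From configuration-space clearance to feature-space margin: Sample complexity in learning-based collision detection," arXiv:2502.04170, 2025.

[2] N. Das and M. Yip, "Learning-based proxy collision detection for robot motion planning applications," *IEEE Trans. Robotics*, 2020.

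[3] N. Das and M. Yip, "Forward kinematics kernel for improved proxy collision checking," *IEEE Robotics and Automation Letters*, 2020.

[4] J. Pan and D. Manocha, "Efficient configuration space construction and optimization for motion planning," *Engineering*, 2015.

[5] C. Cai and S. Liu, "A physics-informed collision learning framework for collaborative robot motion generation," arXiv:2610.12404, 2026.

[6] J. Bialkowski, M. Otte, S. Karaman, and E. Frazzoli, "Efficient collision checking in sampling-based motion planning via safety certificates," *Int. J. Robotics Research*, 2016.

[7] J. Bialkowski, M. Otte, and E. Frazzoli, "Fast collision checking: From single robots to multi-robot teams," arXiv:1305.2299, 2013.

[8] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[9] T. Jebara, R. Kondor, and A. Howard, "Probability product kernels," *J. Machine Learning Research*, 2004.

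[10] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Research Letters*, 2001.

[11] M. Agrawal, R. Gurjar, A. Korwar, and N. Saxena, "Hitting-sets for ROABP and sum of set-multilinear circuits," *SIAM J. Computing*, 2015.

[12] A. Pór, "Universality of vector sequences and universality of Tverberg partitions," arXiv:1805.07197, 2018.

[13] A. Novikoff, "On convergence proofs on perceptrons," *Symp. Mathematical Theory of Automata*, 1962.

[14] R. Murray, Z. Li, and S. Sastry, *A Mathematical Introduction to Robotic Manipulation*. CRC Press, 1994.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Computer and System Sciences*, 2002.

[17] A. B. Kempe, "On a general method of describing plane curves of the $n$th degree by linkwork," *Proc. London Math. Soc.*, 1876.

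[18] F. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, 1994.

[19] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoretical Computer Science*, 1983.

## Appendix

For a function $h$ on a unit cube, $\|h\|$ denotes its supremum norm.

### A. Standard Tools

For $\theta\in[0,2\pi]$, set $\mathsf s(t)=\sin(\theta t)/\theta$ and $\mathsf c(t)=(1-\cos\theta t)/\theta^2$. For $\theta=0$ these are $t$ and $t^2/2$. A twist $A$ with parameter $\theta$ satisfies $A^3=-\theta^2A$, and hence
$$\exp(tA)=I+\mathsf s(t)A+\mathsf c(t)A^2.$$
The map $t\mapsto(\mathsf s,\mathsf c)$ is an injective immersion of $(0,1)$ into the smooth conic $\mathsf s^2=2\mathsf c-\theta^2\mathsf c^2$.

For $E\ge1$, let $\mathcal T_E^\theta$ be the space of polynomials of degree at most $E$ in $\mathsf s$ and $\mathsf c$. For $\theta>0$ it consists of the trigonometric polynomials of degree at most $E$ in $\theta t$. For $\theta=0$ it consists of the polynomials of degree at most $2E$ in $t$. The $2E+1$ functions $\mathsf c^j$ ($j\le E$) and $\mathsf s\mathsf c^j$ ($j<E$) form a basis that depends continuously on $\theta$ in $C^1[0,1]$. By compactness, there is a constant $K_E$ independent of $\theta$ such that
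$$\|h'\|\le K_E\|h\|\qquad(h\in\mathcal T_E^\theta).\tag{3}$$

The Turán–Nazarov inequality [18] gives an absolute constant $K_0\ge4$ such that $\|h\|\le(K_0/|Y|)^{2E}\sup_Y|h|$ for every $h\in\mathcal T_E^\theta$ and every $Y\subseteq[0,1]$ of positive measure. For $\theta=0$ this is the Remez inequality. Hence $|h|\ge(\beta/K_0)^{2E}\|h\|$ outside a set of measure at most $\beta$. Start at a maximum point and apply this fact to one variable at a time. For $h\in\mathcal T_E^{\theta_1}\otimes\dots\otimes\mathcal T_E^{\theta_\ell}$ and $\beta\in(0,1]$, we obtain
$$\mathrm{vol}\{t\in[0,1]^\ell:\ |h(t)|<(\beta/K_0)^{2E\ell}\|h\|\}\le\ell\beta.\tag{4}$$

We also use the following facts on degrees (see [15], [19] for the Bézout bounds). Let $Z$ be an irreducible complex affine variety of dimension $r$.

- The restrictions to $Z$ of the polynomials of degree at most $E$ form a space of dimension $(\deg Z+o(1))E^r/r!$ as $E\to\infty$.
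- If $r$ equations of degree at most $D$ have finitely many solutions in $Z$, then they have at most $D^r\deg Z$.
- The number of nonsingular solutions of a square polynomial system is at most the product of its degrees.

### B. Small Values along a Chain

An *affine combination of weight $W$* is a sum $\sum c_ip_i$ with $\sum c_i=1$ and $\sum|c_i|\le W$. For index sets, $I<I'$ means that every element of $I$ precedes every element of $I'$.

**Lemma 3.** For all $N,m\ge1$ there is an integer $L(N,m)$ with the following property. Every sequence of $L(N,m)$ points $p_i\in\mathbb R^N$ has index sets $I_1<\dots<I_m$ and a point $p$ which, for each $a$, is an affine combination of weight $3^N$ of $\{p_i:i\in I_a\}$.

*Proof.* Let $N=1$. Start with all indices active, and repeat the following step for $j=1,\dots,8m^2$. The active values span an interval of some length $\ell_j$. Choose a closed half of it that contains the values of at least half of the active indices. Let $i_j$ be an active index whose value is the endpoint opposite this half. Keep active only the indices other than $i_j$ whose values lie in the chosen half.

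If the sequence is long enough, some index is still active at the end. Let $p$ be its value. Then $\ell_j/2\le|p_{i_j}-p|\le\ell_j$ and $\ell_{j+1}\le\ell_j/2$. Hence
$$|p_{i_{j'}}-p|\le\tfrac12|p_{i_j}-p|\qquad(j'\ge j+2).$$
By the Erdős–Szekeres theorem, the $4m^2$ distinct indices $i_j$ with $j$ even contain a monotone subsequence of length $2m$. Its consecutive pairs, taken from left to right, are the sets $I_1<\dots<I_m$. Each pair can be written as $\{i,i'\}$ with $p_{i'}-p=\lambda(p_i-p)$ and $|\lambda|\le1/2$. Then $p=(p_{i'}-\lambda p_i)/(1-\lambda)$, which has weight at most $3$.

For $N>1$, apply the case $N-1$ to the first $N-1$ coordinates, asking for $L(1,m)$ index sets. The resulting combinations of the full vectors form a sequence of $L(1,m)$ points that differ only in the last coordinate. Apply the case $N=1$ to this sequence. The weights multiply. ∎

Let $\Gamma=SE(3)^7$, regarded as a group of block-diagonal $28\times28$ matrices. The next lemma says that, in a long product, some factors can be replaced by prescribed alternatives without losing much of the value of a polynomial.

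**Lemma 4 (Exchange).** For every $E$ there are $L,B\ge2$ with the following property. Let $p$ be a polynomial of degree at most $E$ in the matrix entries, and let $a_1,\dots,a_L,b_1,\dots,b_L\in\Gamma$. For $I\subseteq[L]$, let $\pi_I$ be the product $a_1\cdots a_L$ with $a_i$ replaced by $b_i$ for each $i\in I$. Then
$$|p(\pi_\emptyset)|\le B\max_{I\ne\emptyset}|p(\pi_I)|.$$

*Proof.* Set $g_i=(a_1\cdots a_{i-1})\,b_i\,(a_1\cdots a_i)^{-1}$, and let $g_I$ be the product of the $g_i$, $i\in I$, in increasing order. Then $\pi_I=g_I\pi_\emptyset$. Let $\rho(g)=g^{\otimes E}$, which is a representation of dimension $k=28^E$. Since one matrix entry is identically $1$ on $\Gamma$, the function $g\mapsto p(g\pi_\emptyset)$ is a linear function of $\rho(g)$. It therefore suffices to write the identity matrix as $\sum_{I\ne\emptyset}c_I\rho(g_I)$ with $\sum|c_I|\le B$.

Let $\bar g$ be obtained from $g$ by setting all translations to zero, so that $\rho(\bar g)$ is orthogonal. Cover the compact group $O(k)$ by finitely many sets of diameter at most $3^{-k^2}/2$ in operator norm. If $L$ is large enough in terms of $k$, one of these sets contains $\rho(\bar g_i)$ for $L(k^2,k)$ indices $i$. Apply Lemma 3 to the corresponding matrices $\rho(g_i)$. We get sets $I_1<\dots<I_k$ and a matrix $H$ such that
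$$H=\sum_{i\in I_a}c_i\,\rho(g_i)\qquad(a=1,\dots,k),\tag{5}$$
where each sum is an affine combination of weight $3^{k^2}$.

Conjugating every block by $\mathrm{diag}(\tau,\tau,\tau,1)$ multiplies all translations by $\tau$. Letting $\tau\to0$ shows that $H$ has the same characteristic polynomial as $\bar H=\sum_{i\in I_1}c_i\rho(\bar g_i)$. The matrix $\bar H$ is within $1/2$ of an orthogonal matrix. Hence all eigenvalues $\lambda_1,\dots,\lambda_k$ of $H$ have modulus at least $1/2$.

By the Cayley–Hamilton theorem, $\prod_j(\mathrm{Id}-H/\lambda_j)=0$. Thus $\mathrm{Id}=\sum_{j=1}^k\beta_jH^j$ with $\sum|\beta_j|\le3^k$. Expand $H^j$, using (5) with the set $I_a$ for its $a$-th factor. Since these sets are ordered, every term is a multiple of some $\rho(g_I)$ with $I\ne\emptyset$. The claim follows with $B=3^{k+k^3}$. ∎

Fix a chain $f$. A *chain polynomial of degree $E$* is a function
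$$h(x)=p\big(\gamma_1(x_1)\cdots\gamma_d(x_d)\big),$$
where $p$ has degree at most $E$, and $\gamma_i(t)\in\Gamma$ has $\exp(tA_i)$ in one block, depending only on $i$, and the identity in the others. Such a function lies in $\bigotimes_i\mathcal T_E^{\theta_i}$.

For example, let $|S|\le6$, and cut the product defining $f$ after each index in $S$. Assign the at most seven segments to different blocks. The matrix $f$ is the product of the segments, and for $i\in S$ the matrix $\partial_if$ is the same product with $A_i$ inserted at the cut. So the entries of all these matrices are chain polynomials of degree $7$, with a common choice of the $\gamma_i$.

**Lemma 5 (Small values).** For every $E$ there is a constant $C_E$ with the following property. Let $h$ be a chain polynomial of degree $E$, let $Q\subseteq\mathcal X$ be an axis-aligned cube of side $s$, and let $\eta\in(0,1]$. For $x$ uniform in $Q$,
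$$\Pr\big[\,|h(x)|<(s\eta/2d)^{C_E}\|h\|\,\big]\le\eta.$$

*Proof.* Let $L$ and $B$ be given by Lemma 4. Fix any $x\in\mathcal X$, and start with a point $y$ at which $|h|$ is maximal. Suppose that $y$ differs from $x$ in $j\ge L$ coordinates. Divide $[d]$ into $L$ consecutive intervals, each containing at least $\lfloor j/L\rfloor\ge j/(2L)$ of these coordinates. Let $a_i$ and $b_i$ be the products of the factors $\gamma$ over the $i$-th interval, evaluated at $y$ and at $x$, respectively.

By Lemma 4, we can make $y$ agree with $x$ on a nonempty set of these intervals while reducing $|h(y)|$ by a factor of at most $B$. This multiplies $j$ by at most $1-1/(2L)$. After at most $2L\ln d+1$ such steps, we have $j<L$, and the total loss is at most $(2d)^{C_1}$ for some $C_1=C_1(E)$.

Call a slice of $\mathcal X$ *large* if the maximum of $|h|$ on it is at least $(2d)^{-C_1}\|h\|$. We have shown that every $x$ lies on a large $I$-slice with $|I|<L$.

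Now fix such a set $I$, draw $x$ from $Q$, and condition on the coordinates outside $I$. If the resulting $I$-slice is large, then by (4) the event
$$|h(x)|<(\beta/K_0)^{2EL}(2d)^{-C_1}\|h\|$$
has conditional probability at most $L\beta/s^L$. There are at most $(2d)^L$ sets $I$. Taking $\beta=\eta(s/2d)^L/L$ and applying a union bound shows that the event has probability at most $\eta$. Since $s\eta/2d\le1/2$, all constant factors can be absorbed into the exponent $C_E$. ∎

### C. Proof of Thm. 1

If $r=0$, then $f$ is constant. In this case take $S=\emptyset$, $w=1$, and let $\mu$ be the unit mass at the value of $f$.

Assume now that $1\le r\le6$. Set $D=24000$, which satisfies
$$D^r/r!\ge(2D+1)^{r-1}\qquad(1\le r\le6).\tag{6}$$
Lemma 5 is used only with $E\le42D$, so its constant is absolute.

**Step 1 (One slice controls the whole chain).** For a set $S$ of $r$ coordinates, let $J_S(x)$ be the $r$-dimensional volume spanned by the vectors $\partial_if(x)\in\mathbb R^{16}$, $i\in S$. Choose $S$ to maximize $V=\|J_S\|$. Then $V>0$.

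The Gram determinant $J_S^2$ is a chain polynomial of degree $84$. By Lemma 5, there is a point $x^\circ\in[1/4,3/4]^d$ with $J_S(x^\circ)^2\ge2\tau^2V^2$, where $\tau=(2d)^{-C}$. By (3), all partial derivatives of $J_S^2$ are bounded by $K_{84}V^2$. Hence $J_S\ge\tau V$ on the cube $Q_1\subseteq\mathcal X$ with center $x^\circ$ and half-side
$$\ell=\frac{\tau^2}{d\max\{4,K_{84}\}}.$$

The rank of $f$ is $r$. Therefore, on $Q_1$, each $i\notin S$ satisfies $\partial_if=\sum_{j\in S}c_{ij}\partial_jf$ with smooth coefficients. By Cramer's rule and the choice of $S$,
$$|c_{ij}|=J_{(S\setminus\{j\})\cup\{i\}}/J_S\le1/\tau.$$

Let $Q_0$ be the cube with center $x^\circ$ and half-side $\ell\tau/(4d)$. Starting from any point of $Q_0$, move the coordinates outside $S$ linearly to those of $x^\circ$ in unit time, and let the others obey
$$\dot x_j=-\sum_{i\notin S}c_{ij}(x)\,\dot x_i\qquad(j\in S).$$
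Then $|\dot x_j|\le\ell/4$, so the motion stays in $Q_1$, and $f$ is constant along it. Let $F:[0,1]^S\to SE(3)$ be the restriction of $f$ to the $S$-slice through $x^\circ$. We have shown that
$$f(Q_0)\subseteq F([0,1]^S).\tag{7}$$
Applying Lemma 5 on $Q_0$ with $\eta=1/2$ now gives, for every polynomial $p$ of degree at most $D$,
$$\|p\circ f\|\le(2d)^C\|p\circ F\|.\tag{8}$$

**Step 2 (Polynomial coordinates).** Let $\mathcal T=\bigotimes_{j\in S}\mathcal T_D^{\theta_j}$ and $N=\binom{D+r}r$. We claim that there is an absolute constant $c_0>0$ such that every $N$-dimensional subspace $W\subseteq\mathcal T$ contains $r$ functions of norm at most $1$ whose Jacobian determinant has norm at least $c_0$.

First suppose that all such Jacobians vanish identically. Let $\Psi:(0,1)^S\to\mathbb R^N$ list a basis of $W$. Its maximal rank $r'$ is less than $r$. At a point of maximal rank, choose a coordinate $r'$-plane on which $\Psi$ has rank $r'$. By the constant-rank theorem, every value that $\Psi$ takes near this point is also taken on the plane. So a function in $W$ that vanishes on the plane vanishes on an open set, and hence everywhere. Restriction to the plane is thus injective on $W$, which gives $N\le(2D+1)^{r-1}$. Since $N>D^r/r!$, this contradicts (6).

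Next, use the bases of Appendix A to identify $\mathcal T$ with a fixed Euclidean space. The pairs $((\theta_j)_{j\in S},W)$ range over the product of $[0,2\pi]^r$ and a Grassmannian, which is compact. Consider the supremum of the norm of the Jacobian over all $r$-tuples from $W$ of norm less than $1$. It is lower semicontinuous, because a tuple can be projected onto any nearby subspace. We have just shown that it is positive. It therefore has a positive minimum, which proves the claim.

Since $F$ has rank $r$ at $x^\circ$, some $r$ of its entries are algebraically independent. Hence $\{p\circ F:\deg p\le D\}$ is a subspace of $\mathcal T$ of dimension at least $N$. Apply the claim to an $N$-dimensional subspace of it, and divide the resulting polynomials by the factor in (8). We obtain a map $P=(p_1,\dots,p_r)$ of degree at most $D$ such that
$$P(f(\mathcal X))\subseteq[-1,1]^r,\qquad\|\Delta\|\ge(2d)^{-C},\qquad\text{where }\Delta=\det\big(\partial_i(p_j\circ f)\big)_{i\in S,\ j\le r}.\tag{9}$$
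The function $\Delta$ is a chain polynomial of degree $42D$.

**Step 3 (The measure).** Let $Z\subseteq\mathbb C^{16}$ be the Zariski closure of $f(\mathcal X)$. It is irreducible because $f$ is analytic. By (7) and analyticity, a polynomial vanishes on $Z$ if and only if it vanishes on the image of $F$. Hence, for every $E$, the restrictions to $Z$ of the polynomials of degree at most $E$ form a space of dimension between $\binom{E+r}r$ and $(2E+1)^r$. It follows that $\dim Z=r$ and $\deg Z\le2^rr!$.

Since $\Delta\not\equiv0$, the map $P:Z\to\mathbb C^r$ is dominant. Its fibers are therefore finite outside a proper algebraic subset of $\mathbb C^r$. So, for almost every $y\in\mathbb R^r$, the fiber over $y$ has at most $N_1=2^rr!D^r$ points.

Let $R=f(\{x\in\mathcal X:\Delta(x)\ne0\})$, and define
$$\mu(Y)=\frac1{2^rN_1}\int_{[-1,1]^r}\#\big(Y\cap R\cap P^{-1}(y)\big)\,dy.$$
Near a point where $\Delta\ne0$, the map $f$ has constant rank $r$, and $P$ is injective on the image of a small neighborhood. Thus $R$ is a countable union of compact sets on which $P$ is injective, and the integrand is measurable. Therefore $\mu$ is a Borel measure of mass at most $1$.

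**Step 4 (The two properties).** On any $S$-slice $\sigma$ of $\mathcal X$, the map $P\circ f$ is polynomial of degree at most $rD$ in the $2r$ quantities $\mathsf s(x_j),\mathsf c(x_j)$, $j\in S$. These quantities satisfy $r$ conic equations. The solutions of $P\circ f=y$ in the relative interior of $\sigma$ with $\Delta\ne0$ give distinct nonsingular solutions of the resulting square system. There are at most $N_2=2^r(rD)^r$ of them. By the area formula and (9),
$$\int_{\sigma\cap f^{-1}(Y)}|\Delta|\le N_2\int_{[-1,1]^r}\#\big(Y\cap R\cap P^{-1}(y)\big)\,dy=2^rN_1N_2\,\mu(Y).$$
Thus $w=|\Delta|/(2^rN_1N_2)$ satisfies (a). Property (b) follows from Lemma 5 applied to $\Delta$, together with the lower bound in (9). ∎

### D. Proof of Thm. 2

Set
$$\eta=\frac1{2M},\qquad\kappa=\Big(\frac{\eta}{2dn}\Big)^C,\qquad K=\frac{n^6}\kappa,\qquad b=\frac1{2M\sqrt K},$$
where $C$ is the constant of Thm. 1. Choose $\lambda_e$ so that $\mu_e$ also has a density with respect to it, and use the same symbol for a measure and its density. Define
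$$\Sigma(x)=\sum_e\int_{F_e}\sqrt{\nu_{e,x}\,\mu_e}\;d\lambda_e.$$
Let $x\in\mathcal X^\delta$, and let $Q$ be its cell.

**Case 1 ($x$ is free).** All of $Q$ is free, so $\nu_{e,x}(F_e)=0$ for every $e$. Hence $\Sigma(x)=0$.

**Case 2 ($x$ is forbidden).** All of $Q$ is forbidden. By (2), some pair $e$ has $\nu_{e,x}(F_e)\ge1/M$. For $y$ uniform in $Q$, set
$$\nu'(Y)=\Pr\big[f_e(y)\in Y\text{ and }w_e(y)\ge\kappa\big].$$
Then $\nu'\le\nu_{e,x}$, and Thm. 1(b) gives $\nu'(F_e)\ge1/M-\eta=1/(2M)$. Integrating Thm. 1(a) over the coordinates outside $S_e$ gives
$$\nu'(Y)\le\frac{n^d}\kappa\int_{Q\cap f_e^{-1}(Y)}w_e\le\frac{n^{|S_e|}}\kappa\,\mu_e(Y)\le K\mu_e(Y).$$
Therefore $\sqrt{\nu_{e,x}\,\mu_e}\ge\nu'/\sqrt K$ almost everywhere, and $\Sigma(x)\ge\nu'(F_e)/\sqrt K\ge b$.

Finally, let
$$\alpha=\Big(-\frac b{2\sqrt M},\ \big(\mathbf 1_{F_e}\sqrt{\mu_e}\big)_e\Big).$$
This vector has norm at most $\sqrt{2M}$ and satisfies $\langle\alpha,\phi(x)\rangle=(\Sigma(x)-b/2)/\sqrt{2M}$. After normalizing $\alpha$, the two cases give a margin of at least
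$$\frac b{4M}=\frac1{8M^2\sqrt K}.$$
Since $M\le d^2$ and $n\le7d/\delta$, this is at least $(\delta/2d)^C$ for a suitable absolute constant $C$. ∎
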